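\documentclass[12pt,hidelinks]{article}
\usepackage[small,bf]{caption}
\usepackage{fullpage,amsmath,amssymb,amsthm,tikz,hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\sand}{\mathrm{sand}}
\newcommand{\PoA}{\mathsf{PoA}}
\newcommand{\CoF}{\mathsf{CoF}}
\newcommand{\PNL}{\mathsf{PNL}}
\newcommand{\Expect}{\mathop{\bf E{}}}
\newcommand{\paths}{\mathcal{P}}

\title{Routing MEV: A Short Proof that Smooth Paths Give a Constant Price of Anarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sandwich attacks on constant function market makers (CFMMs) are a common source of Maximal Extractable Value (MEV). The main result of Kulkarni, Diamandis, and Chitra is that selfish routing through a CFMM network under such attacks has a price of anarchy independent of the size of the network. We prove this with one chain of inequalities. As in their argument, the average exchange rate of every path is assumed to lie in an interval $[\kappa,\mu]$. For slippage limits at most $\eta<1$ our bound is $\mu/((1-\eta)\kappa)$, and for optimal attacks it is $\mu/\kappa$. No estimate on the size of an attack is needed. An example shows that bounding the rates of individual pools, in place of paths, is not enough. For acyclic networks with optimal attacks and a common slippage limit, we sharpen the bound to $1+\ln(\mu/\kappa)$, which is best possible. Finally, we show that the same authors' $O(\log n)$ bound for reordering $n$ trades is false as stated, and we give a corrected version.
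\end{abstract}

\section{Introduction}
Whoever orders the transactions in a block can profit at the expense of those who sent them. This profit is called Maximal Extractable Value (MEV)~\cite{DGK}. In a \emph{sandwich attack}, an attacker trades just before and just after a user of a constant function market maker (CFMM, or \emph{pool}). The user's protection is a \emph{slippage limit}, which cancels the trade if it would return too little. Our observation is that this limit already says everything about the attacker that is needed to bound the inefficiency of selfish routing.

\paragraph{Prior work on MEV.}
Kulkarni, Diamandis, and Chitra~\cite{KDC} introduced the routing game studied here.\footnote{All numbering and comments refer to the April 2023 arXiv version of~\cite{KDC}.} Their main result, Theorem~1 of~\cite{KDC}, bounds its price of anarchy by a constant. Their argument assigns slippage limits to the edges of a path by a recursion, estimates attack sizes with discrete Gr\"onwall inequalities, passes to quadratic bounds on the outputs, and applies the smoothness framework of Roughgarden~\cite{Rou}. We know of no other proof. Theirs also has a gap: its Lemma~1 uses the inequality $ab\ge a^2+b^2$ for nonnegative $a,b$.

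The same paper claims a logarithmic bound on a ratio that measures the effect of reordering trades. Angeris, Chitra, Diamandis, and Kulkarni~\cite{ACDK} later gave a short proof of a constant bound, under bounded trade volume, for a related quantity that is a difference and not a ratio.

\paragraph{Routing in CFMMs.}
Optimal routing across pools is a convex problem~\cite{AECB}. Games with pro-rata payouts from a single pool are studied in~\cite{JDE}. Comparing the best and worst rates of a route, as we do, is an elementary idea that is familiar from congestion games. The closest work in method is that of Correa, Schulz, and Stier-Moses~\cite{CSS}, who give short price of anarchy proofs for additive costs, including bounds when equilibrium costs are close to fixed costs. Our sharper bound adapts their edge-by-edge comparison, using the multiplicative vertex labels that are standard for flows with gains~\cite{GPT}.

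\paragraph{Main Results.}
We return to the two subjects of~\cite{KDC}.
\begin{itemize}
\item \emph{Routing} (\S\ref{sec:routing}). Suppose that all path rates lie in $[\kappa,\mu]$ and all slippage limits are at most $\eta<1$. Theorem~\ref{thm:main} shows that the price of anarchy is at most $\mu/((1-\eta)\kappa)$ on every network. This gives Theorem~1 of~\cite{KDC} with an explicit constant and without its hypothesis on attack sizes. The proof takes a few lines and uses only the definitions. On acyclic networks, Theorem~\ref{thm:sharp} replaces $\mu/\kappa$ by $1+\ln(\mu/\kappa)$.
\item \emph{Reordering} (\S\ref{sec:reordering}). Theorem~2 of~\cite{KDC} cannot be proved as stated, because the ratio it bounds by $O(\log n)$ can equal $n/2$. The ratio is $O(1)$ if the profits are bounded and their mean absolute difference is bounded away from zero.
\end{itemize}
Everything after the proof of Theorem~\ref{thm:main} is commentary or a further result, and is not used in that proof.

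\section{Sandwich Attacks}\label{sec:sandwich}

\paragraph{Constant function market makers.}
A pool returns $G(x)$ units of one token in exchange for $x\ge0$ units of another. The \emph{forward exchange function} $G$ is concave and nondecreasing, with $G(0)=0$ and $0<G'(0)<\infty$; see~\cite{AAE}. The \emph{average rate}
\[
r(x)=G(x)/x\quad(x>0),\qquad r(0)=G'(0),
\]
is positive and nonincreasing. Following~\cite[Def.~1]{KDC}, a pool is \emph{$(\mu,\kappa)$-smooth} on an interval $[0,M]$ if $0<\kappa\le r(x)\le\mu$ there. For example, a constant product pool with reserves $(R,R')$ has $G(x)=R'x/(R+x)$.

\paragraph{Slippage limits.}
A user submits a size $\Delta$ and a slippage limit $\eta\in[0,1]$. If the attacker first trades $s\ge0$, the user receives $G(s+\Delta)-G(s)$. An executed trade satisfies
\begin{equation}\label{eq:pool}
(1-\eta)G(\Delta)\le G(s+\Delta)-G(s)\le G(\Delta).
\end{equation}
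The left inequality is the slippage limit, and the right one is concavity. The attack is \emph{optimal} if the left inequality is an equality. Attacks are taken to be optimal in~\cite[\S2.3]{KDC}, but we allow others too.

\section{Routing MEV}\label{sec:routing}
We use the model of~\cite[\S3.3]{KDC}, written in terms of rates. A network is a finite directed multigraph. Its vertices are tokens, and each edge $e$ is a pool with forward exchange function $G_e$ and average rate $r_e$. Infinitesimal users trade a total of $\Delta>0$ from $A$ to $B$ along the nonempty set $\paths$ of simple paths from $A$ to $B$.

\paragraph{Trade splittings and path outputs.}
A \emph{splitting} is a vector $\alpha=(\alpha_p)_{p\in\paths}\ge0$ with sum $\Delta$. Each pool shares its output pro rata, so all of its users get the same rate. The load $x_e$ of a pool, the rate $r_p$ of a path, and the output $G_p$ of a path therefore satisfy
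\begin{equation}\label{eq:loads}
x_e=\sum_{p\ni e}\alpha_p\prod_{e'\text{ before }e\text{ on }p}r_{e'}(x_{e'}),
\qquad r_p(\alpha)=\prod_{e\in p}r_e(x_e),
\qquad G_p(\alpha)=\alpha_p\,r_p(\alpha).
\end{equation}
In an acyclic network these equations determine the loads. If there are cycles, fix any solution for each $\alpha$. On an unused path, $r_p(\alpha)$ is the rate that an infinitesimal user would get.

\begin{defn}\label{def:smooth}
A path $p$ is \emph{$(\mu_p,\kappa_p)$-smooth} if $0<\kappa_p\le r_p(\alpha)\le\mu_p$ for every $\alpha\ge0$ with sum at most $\Delta$. A pool in the network is $(\mu,\kappa)$-smooth if it is so on an interval containing its loads for all these $\alpha$.
\end{defn}

\paragraph{Sandwich attacks on graphs.}
Each path has a slippage limit $\eta_p\in[0,1]$. Its users receive $G_p^\sand(\alpha)=\alpha_p\,r_p^\sand(\alpha)$, which is what remains of the output after the attacker's share is removed. They accept no less than $(1-\eta_p)G_p(\alpha)$. Thus, as in~\eqref{eq:pool},
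\begin{equation}\label{eq:path}
(1-\eta_p)\,r_p(\alpha)\le r_p^\sand(\alpha)\le r_p(\alpha).
\end{equation}
Attacks are \emph{optimal} if the left inequality is always an equality. We use nothing else about them. In particular, it does not matter how an attack is spread over the edges of a path.

\paragraph{Selfish routing and social welfare.}
A splitting $\bar\alpha$ is an \emph{equilibrium} if $r_p^\sand(\bar\alpha)\ge r_q^\sand(\bar\alpha)$ for all paths $p,q$ with $\bar\alpha_p>0$. The welfare of a splitting is $W^\sand(\alpha)=\sum_pG_p^\sand(\alpha)$, and $W(\alpha)=\sum_pG_p(\alpha)$ is its value without attacks. The \emph{price of anarchy} $\PoA$ is the least $C$ such that $W^\sand(\alpha)\le C\,W^\sand(\bar\alpha)$ for all splittings $\alpha$ and all equilibria $\bar\alpha$.

\subsection{The CFMM Comb Example}\label{sec:comb}
We first show why smoothness is required of paths and not only of pools. The \emph{comb} has vertices $A=v_0,v_1,\dots,v_L=B$. For $1\le i\le L$ it has a \emph{spine} edge from $v_{i-1}$ to $v_i$ and an \emph{exit} edge from $v_{i-1}$ to $B$; see Figure~\ref{fig:comb}. Let $\Delta=1$, and let attacks be optimal with a common limit $\eta<1$. They then multiply every path rate by $1-\eta$, which changes neither the equilibria nor the price of anarchy.

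\begin{figure}[h]
\centering
\begin{tikzpicture}[>=latex]
\node[draw,circle] (a) at (0,0) {$A$};
\node[draw,circle] (b) at (3,0) {$v_1$};
\node[draw,circle] (c) at (6,0) {$v_2$};
\node[draw,circle] (d) at (9,0) {$B$};
\draw[->] (a) -- (b);
\draw[->] (b) -- (c);
\draw[->] (c) -- (d);
\draw[->,dashed] (a) to[bend right=35] (d);
\draw[->,dashed] (b) to[bend right=30] (d);
\draw[->,dashed] (c) to[bend right=22] (d);
\end{tikzpicture}
\caption{The comb for $L=3$. Spine edges are solid and exits are dashed.}
\label{fig:comb}
\end{figure}

Use constant product pools, with $G(x)=2x/(1+x)$ on the spine and $G(x)=x/(1+x)$ on the exits. No load exceeds $1$, so every pool is $(2,1/2)$-smooth.

\paragraph{Selfish routing.}
Send the whole trade along the spine. Each spine pool has load $1$ and rate $1$, and each unused exit has rate $1$. All paths have the same rate, so this is an equilibrium, with $W=1$.

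\paragraph{Optimal routing.}
A planner can instead send $1/3$ along each spine edge, which returns $1/2$, and send the remainder at each vertex through its exit. (This is a splitting: give each path the product of the fractions sent along its edges.) Each exit receives at least $1/6$ and returns at least $1/7$. Hence
\[
\PoA\ge L/7 .
\]

\paragraph{Discussion.}
The comb uses two fixed pools and has undirected diameter at most $2$. So the constants of the individual pools and the slippage limit cannot bound the price of anarchy. A hypothesis on attack sizes does not help, since for $\eta=0$ every attack has size zero.

\subsection{Price of Anarchy}\label{sec:poa}
Informally, the main result is the following.
\begin{center}
\emph{If no path's rate can vary by more than a factor $C$,\\ then no splitting beats an equilibrium by more than a factor $C$.}
\end{center}

\begin{theorem}\label{thm:main}
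In any network, suppose that each path $p$ is $(\mu_p,\kappa_p)$-smooth and has $\eta_p<1$. Then
\[
\PoA\le C:=\max_{p\in\paths}\frac{\mu_p}{(1-\eta_p)\kappa_p}.
\]
If attacks are optimal, the same holds with $C:=\max_p\mu_p/\kappa_p$, for arbitrary limits $\eta_p\in[0,1]$.
\end{theorem}

\begin{proof}
Let $\bar\alpha$ be an equilibrium, and put $\rho=\max_pr_p^\sand(\bar\alpha)$. Every path used by $\bar\alpha$ has rate $\rho$, so $W^\sand(\bar\alpha)=\rho\Delta$. For any splitting $\alpha$ and any path $p$, smoothness and~\eqref{eq:path} give
\[
r_p^\sand(\alpha)\;\le\;\mu_p\;\le\;C(1-\eta_p)\kappa_p\;\le\;C\,r_p^\sand(\bar\alpha)\;\le\;C\rho .
\]
Multiply by $\alpha_p$ and sum over $p$ to get $W^\sand(\alpha)\le C\rho\Delta=C\,W^\sand(\bar\alpha)$. For optimal attacks, replace the term $\mu_p$ in the chain by $(1-\eta_p)\mu_p$.
\end{proof}

\paragraph{Recovering the original statement.}
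Theorem~1 of~\cite{KDC} assumes a growth condition on two functions $f,g$, whose powers $f^{|p|},g^{|p|}$ bound the relative size of the attack on a path $p$. It concludes that $\PoA$ is at most some function of $\mu$, $\kappa$, the slippage limits, and two curvature constants, independent of the size of the network. The $(\mu,\kappa)$-smoothness of the path outputs $G_p$ is a standing assumption there. It is not repeated in the statement, but it is invoked directly after Proposition~2 of~\cite{KDC}, and \S\ref{sec:comb} shows that it cannot be weakened to smoothness of the pools alone.

Taking $\mu_p=\mu$, $\kappa_p=\kappa$, and $\eta=\max_p\eta_p$ in Theorem~\ref{thm:main} gives the required conclusion:
\begin{equation}\label{eq:kdc}
\PoA\le\frac{\mu}{(1-\eta)\kappa}\quad\text{if }\eta<1,
\qquad\qquad
\PoA\le\frac{\mu}{\kappa}\quad\text{for optimal attacks.}
\end{equation}
Neither the condition on $f,g$ nor the curvature constants are needed. The first bound does not even depend on how equilibrium is defined for unused paths, because every splitting has welfare between $(1-\eta)\kappa\Delta$ and $\mu\Delta$.

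\paragraph{Conditions on pools.}
Theorem~\ref{thm:main} also covers the case in which the liquidity condition is imposed pool by pool. If each pool $e$ is $(\mu_e,\kappa_e)$-smooth, then by~\eqref{eq:loads} we may take $\mu_p=\prod_{e\in p}\mu_e$ and $\kappa_p=\prod_{e\in p}\kappa_e$. So if paths have at most $L$ edges and $\mu_e/\kappa_e\le c^{1/L}$ for all $e$, then $\PoA\le c/(1-\eta)$.

\paragraph{The best constant.}
Without cycles, the bounds can be improved exponentially. The proof is in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Suppose that the network is acyclic, its paths have at most $L$ edges, and $\eta=\max_p\eta_p<1$.
\begin{enumerate}
\item[(a)] If every path is $(\mu,\kappa)$-smooth, then $\PoA\le\big(1+\ln(\mu/\kappa)\big)/(1-\eta)$.
\item[(b)] If every pool is $(\mu,\kappa)$-smooth, then $\PoA\le\big(1+L(1-\kappa/\mu)\big)/(1-\eta)$.
\end{enumerate}
For optimal attacks with a common slippage limit, the division by $1-\eta$ can be omitted. In that case (a) is the best possible bound in terms of $\mu/\kappa$, and (b) is the best possible in terms of $\mu/\kappa$ and $L$.
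\end{theorem}

\section{Reordering MEV}\label{sec:reordering}
Now consider $n\ge2$ trades $\Delta_1,\dots,\Delta_n\ge0$, with a common slippage limit $\eta$, on one pool with strictly increasing $G$. By equations~(4) and~(6) of~\cite{KDC}, an optimal attack on a trade of size $\Delta$ earns
\begin{equation}\label{eq:pnl}
\PNL(\Delta)=\Delta-G^{-1}\big((1-\eta)G(\Delta)\big)\in[0,\Delta].
\end{equation}
The sequence is \emph{strongly local} if merging consecutive trades into bundles never increases the total profit~\cite[Def.~2]{KDC}. The profit on trade $i$ is $z_i=\PNL(\Delta_i)$ in the regime of~\cite[\S4]{KDC}, where the drift of the reserves between trades is neglected. The equations with drift in~\cite[App.~E]{KDC} give the same value. For a uniformly random permutation $\pi$ and a nonconstant vector $z$, the \emph{cost of feudalism} is
\[
\CoF=\frac{\Expect\big[\max_i|z_{\pi(i)}-z_i|\big]}{\Expect\big[\frac1n\sum_i|z_{\pi(i)}-z_i|\big]} .
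\]
Theorem~2 of~\cite{KDC} asserts that $\CoF=O(\log n)$ for strongly local sequences. This is false. The next two propositions are proved in Appendix~\ref{app:cof}.

\begin{prop}\label{prop:counter}
For each $\eta\in(0,1)$ there are a pool and two positive trade sizes such that, for every $n\ge2$, some strongly local sequence of $n$ trades of these sizes has $\CoF=n/2$.
\end{prop}

What controls the ratio is the spread of the profits.

\begin{prop}\label{prop:cof}
For any nonconstant $z$, let $H=\max_iz_i-\min_iz_i$ and $D=n^{-2}\sum_{i,j}|z_i-z_j|$. Then
\[
\frac{H}{2D}\le\CoF\le\frac HD .
\]
\end{prop}

Thus $\CoF=O(\log n)$ exactly when $D=\Omega(H/\log n)$. If all trades are at most $M$ and $D\ge d>0$, then~\eqref{eq:pnl} gives $\CoF\le M/d$, with no logarithm and no locality assumption. Proposition~6 of~\cite{KDC} claims that $D=\Omega(1)$ follows from strong locality. That is the step that fails, as $D=\Theta(1/n)$ in our example.

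\section{Conclusion and Future Work}
When path rates are bounded above and below, the constant price of anarchy of~\cite{KDC} follows directly from the slippage limit. On acyclic networks with optimal attacks and a common limit, the best constant is $1+\ln(\mu/\kappa)$. We do not know whether the logarithmic bound extends to networks with cycles. It would also be interesting to find a natural condition on order flow that gives the spread of profits required in \S\ref{sec:reordering}.

\begin{thebibliography}{ACDK23}
\bibitem[AAE+22]{AAE} G.~Angeris, A.~Agrawal, A.~Evans, T.~Chitra, and S.~Boyd. Constant function market makers: Multi-asset trades via convex optimization. In \emph{Handbook on Blockchain}. Springer, 2022.
\bibitem[ACDK23]{ACDK} G.~Angeris, T.~Chitra, T.~Diamandis, and K.~Kulkarni. The specter (and spectra) of miner extractable value. arXiv:2310.07865, 2023.
\bibitem[AECB22]{AECB} G.~Angeris, A.~Evans, T.~Chitra, and S.~Boyd. Optimal routing for constant function market makers. In \emph{ACM Conference on Economics and Computation}, pages 115--128, 2022.
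\bibitem[CSS08]{CSS} J.~R.~Correa, A.~S.~Schulz, and N.~E.~Stier-Moses. A geometric approach to the price of anarchy in nonatomic congestion games. \emph{Games and Economic Behavior}, 64:457--469, 2008.
\bibitem[DGK+20]{DGK} P.~Daian, S.~Goldfeder, T.~Kell, Y.~Li, X.~Zhao, I.~Bentov, L.~Breidenbach, and A.~Juels. Flash Boys 2.0: Frontrunning in decentralized exchanges, miner extractable value, and consensus instability. In \emph{IEEE Symposium on Security and Privacy}, pages 910--927, 2020.
\bibitem[GPT91]{GPT} A.~V.~Goldberg, S.~A.~Plotkin, and \'E.~Tardos. Combinatorial algorithms for the generalized circulation problem. \emph{Mathematics of Operations Research}, 16(2), 1991.
\bibitem[JDE+23]{JDE} N.~A.~G.~Johnson, T.~Diamandis, A.~Evans, H.~de~Valence, and G.~Angeris. Concave pro-rata games. arXiv:2302.02126, 2023.
\bibitem[KDC22]{KDC} K.~Kulkarni, T.~Diamandis, and T.~Chitra. Towards a theory of maximal extractable value I: Constant function market makers. arXiv:2207.11835, 2022. Version of April 2023.
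\bibitem[Rou15]{Rou} T.~Roughgarden. Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM}, 62(5), 2015.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\subsection{Upper Bounds}
Delete all vertices and edges that lie on no path of $\paths$. By acyclicity, no edge now enters $A$ or leaves $B$. Fix an equilibrium $\bar\alpha$ with loads $\bar x_e$, and put
\[
\bar r_e=r_e(\bar x_e),\qquad \delta_e=1-\bar r_e/r_e(0)\in[0,1].
\]

\paragraph{One edge.}
For every $y\ge0$,
\begin{equation}\label{eq:edge}
G_e(y)-\bar r_ey\le\delta_e\,G_e(\bar x_e).
\end{equation}
If $y\ge\bar x_e$, the left side is at most $0$ because $r_e$ is nonincreasing. If $y\le\bar x_e$, then $y\ge G_e(y)/r_e(0)$, so the left side is at most $\delta_eG_e(y)\le\delta_eG_e(\bar x_e)$.

\paragraph{Vertex labels.}
Let $\phi_v$ be the largest product of the rates $\bar r_e$ along a path from $v$ to $B$. Thus $\phi_B=1$ and $\phi_A=\max_pr_p(\bar\alpha)$. Since the network is acyclic, paths can be concatenated. For each edge $e=(v,w)$ this gives
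\begin{equation}\label{eq:labels}
\bar r_e\phi_w\le\phi_v,
\qquad\qquad
\phi_wG_e(\bar x_e)\le\phi_A\sum_{p\ni e}\bar\alpha_p .
\end{equation}
For the second inequality, use~\eqref{eq:loads} to write $G_e(\bar x_e)=\bar r_e\bar x_e$ as a sum over $p\ni e$. The term for $p$ is $\bar\alpha_p$ times the product of the rates on $p$ from $A$ to $w$, and that product times $\phi_w$ is at most $\phi_A$.

\paragraph{Summing over edges.}
Let $\alpha$ be any splitting, with loads $y_e$. By~\eqref{eq:loads}, the amount leaving $A$ is $\Delta$, the amount entering $B$ is $W(\alpha)$, and every other vertex sends on exactly what it receives. This gives the equality below, and~\eqref{eq:edge} and~\eqref{eq:labels} give the first two inequalities:
\begin{align*}
W(\alpha)-\phi_A\Delta
&=\sum_{e=(v,w)}\big(\phi_wG_e(y_e)-\phi_vy_e\big)
\le\sum_{e=(v,w)}\delta_e\,\phi_wG_e(\bar x_e)\\
&\le\phi_A\sum_{p}\bar\alpha_p\sum_{e\in p}\delta_e
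\le\phi_A\Delta\,S,
\qquad\text{where } S=\max_p\sum_{e\in p}\delta_e .
\end{align*}
By~\eqref{eq:path} and the equilibrium condition,
\[
W^\sand(\alpha)\le W(\alpha)\le(1+S)\phi_A\Delta,
\qquad
W^\sand(\bar\alpha)=\Delta\max_pr_p^\sand(\bar\alpha)\ge(1-\eta)\phi_A\Delta .
\]
So the ratio of the two is at most $(1+S)/(1-\eta)$. For optimal attacks with a common limit, $W^\sand(\alpha)=(1-\eta)W(\alpha)$, and the ratio is at most $1+S$.

It remains to bound $S$. In case (a), the inequality $1-t\le\ln(1/t)$ gives
\[
\sum_{e\in p}\delta_e\le\sum_{e\in p}\ln\frac{r_e(0)}{\bar r_e}=\ln\frac{r_p(0)}{r_p(\bar\alpha)}\le\ln\frac\mu\kappa .
\]
In case (b), each $\delta_e$ is at most $1-\kappa/\mu$, so $S\le L(1-\kappa/\mu)$.

\subsection{Lower Bounds}
Let $K\ge1$. In the comb of \S\ref{sec:comb}, use $G(x)=\min(Kx,1)$ on the spine and $G(x)=x$ on the exits. No load exceeds $1$, so every pool is $(K,1)$-smooth and every path is $(K^L,1)$-smooth. As before, sending everything along the spine is an equilibrium with $W=1$.

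A planner can send $1/K$ along each spine edge, which returns $1$, and send $1-1/K$ through each exit. This yields $W=1+L(1-1/K)$, which equals the bound in (b). For (a), fix $c\ge1$ and take $K=c^{1/L}$. Every path is then $(c,1)$-smooth, and
\[
1+L\big(1-c^{-1/L}\big)\to1+\ln c\qquad\text{as }L\to\infty. \tag*{\qedsymbol}
\]

\section{Proofs of Propositions~\ref{prop:counter} and~\ref{prop:cof}}\label{app:cof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $G(x)=(3x-x^2)/2$ on $[0,1]$ and $G(x)=\sqrt x$ on $[1,\infty)$. This function is continuously differentiable, strictly increasing, and strictly concave. On each bounded interval it is $(3/2,\kappa)$-smooth for some $\kappa>0$, and $G'(0)-G'(x)$ lies between two positive multiples of $x$. Optimal attacks exist, because $G(s+\Delta)-G(s)$ is continuous in $s$ and tends to $0$.

Put $b=(1-\eta)^{-2}$. For $\Delta\ge b$ we have $(1-\eta)G(\Delta)\ge1$, so~\eqref{eq:pnl} gives $\PNL(\Delta)=(1-1/b)\Delta$. Profit is therefore additive on the sequence $(2b,b,\dots,b)$, which is thus strongly local. Its profits satisfy $z_1>z_2=\dots=z_n$.

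If $\pi(1)=1$, all the differences $|z_{\pi(i)}-z_i|$ vanish. Otherwise exactly two of them are nonzero, and both equal $z_1-z_2$. For every $\pi$, the maximum is therefore $n/2$ times the mean, and $\CoF=n/2$.
\end{proof}

Bounding the total volume, and hence the drift, does not repair the statement. On any pool with $\PNL(\Delta)>0$, the sequence $(\Delta,0,\dots,0)$ is strongly local and has $\CoF=n/2$ by the same count.

\begin{proof}[Proof of Proposition~\ref{prop:cof}]
Each $\pi(i)$ is uniform, so the denominator of $\CoF$ equals $D$. The numerator is at most $H$. Let $z_j$ be a largest profit, $z_k$ a smallest one, and $m$ the mean profit. The numerator is at least $\Expect[z_j-z_{\pi(j)}]=z_j-m$ and at least $\Expect[z_{\pi(k)}-z_k]=m-z_k$. These two numbers sum to $H$, so the numerator is at least $H/2$.
\end{proof}

\end{document}
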